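\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Lie}{\mathfrak{g}}
\newcommand{\Vect}{\mathfrak{X}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ev}[1]{\langle#1\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Practical stabilization without measurements for generic multi-input systems with zero drift or large input bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
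\maketitle

\begin{abstract}
The sensor accuracy needed for practical stabilization of a smooth input-affine system depends on how many states one input can stabilize at once.
This paper gives rank conditions under which one input serves a whole starting ball.
The main tool is a Stone--Weierstrass theorem for vector fields: a Lie algebra of smooth vector fields on an open subset of $\R^n$ is dense if and only if it separates points and attains, at each point, all Taylor polynomials of order two (order three if $n=1$).
Almost every pair of input fields generates such a Lie algebra.
Under these conditions, a periodic open-loop input steers any starting ball into any target ball and keeps it there.
Arbitrarily small inputs suffice without drift, whereas with drift the input bounds have to be large enough.
For analytic driftless systems that satisfy the Taylor condition, stabilization without measurements is possible exactly when it is possible for every two states.
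Finally, at an exponentially unstable equilibrium with independent input fields, a small target radius $r$ requires either a measurement error below $r$ or inputs of order at least $1/r$.
Under the rank conditions, inputs of size polynomial in $1/r$ are enough.
\end{abstract}

\begin{keywords}
Practical stabilization, measurement noise, ensemble control, Lie brackets, vibrational control
\end{keywords}

\section{Introduction} \label{sec:intro}

A sensor never reports the state exactly.
Each reading is compatible with many states, and the controller has to treat all of them by the same input.
How accurate the sensor must be is therefore a question about the sets of states that admit a common stabilizing input.

It is classical that a smooth control Lyapunov function (CLF) yields robustness to sufficiently small measurement errors \cite{Sontag1999}.
Schmidt, Osinenko, and Streif \cite{Schmidt2025} quantify this for input-affine systems with box constraints.
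They compute a ball around the measured state on which one input value makes the CLF decay, and derive from it a sufficient accuracy and a self-triggered measurement rule.
Their accuracy bound tends to zero with the radius of the target ball.
Necessary conditions on sensing are known in terms of information rates, e.g., for unstable linear systems \cite{Li2026}.
These results leave open for which nonlinear plants a limit on the measurement error is needed at all.

An input that varies in time can stabilize more states than a single input value.
Vibrational control stabilizes certain systems locally without feedback \cite{Meerkov1980}, \cite{Bellman1986}, and sensorless strategies are known in robotic manipulation \cite{Erdmann1988}.
The general mechanism used here is that rapidly switched inputs generate motion along Lie brackets of the input fields \cite{Sussmann1991}.
Steering many states by one such input is the subject of ensemble control.

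For \emph{finitely many} states, the Chow--Rashevskii rank condition applies to the product system, and it holds generically \cite{Agrachev2020}, \cite{Cuchiero2020}.
An uncertain state, however, ranges over a continuum, and control of all finite ensembles does not imply control of a continuum \cite{Cheng2025}.
Agrachev and Caponigro \cite{Agrachev2009} realize all diffeomorphisms of a compact manifold that are isotopic to the identity, but their inputs depend on the state.
For open-loop inputs, the closest results are those of Agrachev and Sarychev \cite{Agrachev2020}, \cite{Agrachev2022}.
They prove approximate controllability of a continuum under the hypothesis that the Lie algebra of the input fields approximates the desired vector fields uniformly.
This hypothesis is infinite-dimensional, and they verify it for specially structured families.
To the best of the author's knowledge, no characterization by pointwise rank conditions has been given.

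This paper makes three contributions, all for smooth systems.
First, it is proved that a Lie algebra of vector fields is dense if and only if two rank conditions hold, one on Taylor polynomials at single points and one on values at pairs of points (Theorem~\ref{thm:density}).
Almost every pair of input fields satisfies both, in every dimension (Theorem~\ref{thm:generic}).

Second, these conditions imply practical stabilization with no measurement at all (Theorem~\ref{thm:stab}).
This holds for any box constraints around zero if there is no drift, and for sufficiently large input bounds otherwise.
For analytic driftless systems with the Taylor condition, it is necessary and sufficient that every \emph{two} states can be brought into each target ball by a common input (Theorem~\ref{thm:two}).
This parallels the pair criterion for synchronizing finite automata \cite{Cerny1964}.

Third, it is shown that the large inputs cannot be avoided (Theorem~\ref{thm:price}).
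At an exponentially unstable equilibrium with independent input fields, a sensor whose error is at least the small target radius $r$ forces inputs of size $c/r$.
If these fields commute, in particular if there is only one, then no input bound is enough.

The algebraic tool behind the first contribution is due to Razmyslov \cite{Razmyslov1994}.
He constructed combinations of iterated brackets that act as multiplication by a function, and used them to recover function algebras from Lie algebras of vector fields.
Lemmas~\ref{lem:alt} and~\ref{lem:mult} are his in substance and are proved here in the form that is needed.
Deducing density from a module inside a Lie algebra is an idea familiar from complex geometry \cite{Kaliman2008}.
The passage from a dense Lie algebra to inputs (Theorem~\ref{thm:track}) follows the known method of Lie extensions \cite{Sussmann1991}, \cite{Agrachev2020}.

Section~\ref{sec:problem} states the problem and the rank conditions.
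Section~\ref{sec:closure} proves the density criterion and its genericity.
Section~\ref{sec:input} constructs the common input, and Section~\ref{sec:bound} bounds its size.
Two examples follow in Section~\ref{sec:case}, and Section~\ref{sec:concl} lists open questions.

Notation: $\ball_r$ is the closed Euclidean ball of radius $r$ around the origin, $e_i$ is the $i$-th unit vector, and $\{1:m\} := \{1,\ldots,m\}$.
Smooth means $C^\infty$.
For an open set $\Omega \subset \R^n$, the smooth vector fields $\Vect(\Omega)$ and the real functions $C^\infty(\Omega)$ carry the topology of uniform convergence of each derivative on compact sets.
The bracket is $\ad_X Y := [X,Y] := DY\,X - DX\,Y$, the flow of $X$ is $e^{tX}$, and $X\phi := \nabla\phi^\top X$.
The $k$-jet $j^k_p X$ is the list of all derivatives of $X$ at $p$ of order at most $k$.

\section{Problem description} \label{sec:problem}

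The plant is
\begin{equation} \label{eqn:system}
\dot x = f(x) + g(x)u, \quad x(0) = x_0,
\end{equation}
where $x \in \R^n$, $u \in \R^m$, and the drift $f$ and the columns $g_1,\ldots,g_m$ of $g$ are smooth on $\R^n$.
Inputs are measurable and bounded.
Whenever constraints are imposed, they are given by a box $\U$ with $0$ in its interior.

A controller with accuracy $\eps$ receives readings $\hat x_k$ with $\norm{\hat x_k - x(t_k)} \leq \eps$ at times $0 = t_0 < t_1 < \ldots$, where $t_k \to \infty$.
From $\hat x_0,\ldots,\hat x_k$ it determines $t_{k+1}$ and the input on $[t_k,t_{k+1})$.
It \emph{stabilizes the starting ball $\ball_R$ into the target ball $\ball_r$} if there is a time $t^\star$ such that, for all $x_0 \in \ball_R$ and all admissible readings, the solution exists for $t \geq 0$ and lies in $\ball_r$ for $t \geq t^\star$.
A controller that ignores its readings is just a function of time and is called a \emph{common input}.
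It tolerates every $\eps$.

The decay condition in \cite{Schmidt2025} uses linear combinations of the input fields.
Here, they are replaced by the Lie algebra $\Lie$ generated by $g_1,\ldots,g_m$, i.e., by linear combinations of iterated brackets.
The coefficients have to be constant, since evaluating a state-dependent coefficient would require a measurement.
Two conditions on $\Lie$ are considered on an open set $\Omega \subset \R^n$.
Let $\nu := 2$ if $n \geq 2$, and $\nu := 3$ if $n = 1$.

\begin{asm} \label{asm:jet}
For each $p \in \Omega$, every $\nu$-jet of a vector field at $p$ is the $\nu$-jet of some $X \in \Lie$.
\end{asm}

\begin{asm} \label{asm:sep}
For any two distinct points of $\Omega$, some $X \in \Lie$ vanishes at exactly one of them.
\end{asm}

Both are rank conditions on vectors of fixed length.
The first says that the jets $j^\nu_p X$ of the brackets have rank $n\binom{n+\nu}{\nu}$.
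Given the first, the second says that the vectors $(X(p),X(q)) \in \R^{2n}$ have rank greater than $n$ for $p \neq q$.

The argument has three steps.
First, $\Lie$ is shown to be closed under multiplication by certain functions.
Second, these functions are shown to be dense, so that $\Lie$ approximates every vector field.
Third, the approximation of a contracting field is turned into a periodic input.
The next section carries out the first two steps.

\section{Computation of the closure of the Lie algebra} \label{sec:closure}

\subsection{Brackets that act as multiplications}

For a polynomial $P$ in noncommuting variables and elements $X_a$ of a Lie algebra, write
\begin{equation*}
P\ev{X_1,X_2,\ldots} := P(\ad_{X_1},\ad_{X_2},\ldots).
\end{equation*}
This is a linear operator on that Lie algebra.
The polynomial is \emph{multilinear} if each monomial contains each variable exactly once.
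It is \emph{alternating} in a group of variables if exchanging two of them changes its sign.
Let $N := n^2 + 2n$, which is the dimension of $\mathfrak{sl}_{n+1}$.

\begin{lem}[cf.\ \cite{Razmyslov1994}] \label{lem:alt}
There is a multilinear polynomial $P$ with integer coefficients, whose variables form $k \geq 1$ groups of exactly $N$ variables, such that $P$ is alternating in each group and $P\ev{\cdot}$ does not vanish identically on $\mathfrak{sl}_{n+1}(\R)$.
\end{lem}

\begin{proof}
By multilinearity, it suffices to find a nonzero value on $\mathfrak s := \mathfrak{sl}_{n+1}(\mathbb C)$.
Let $b = (b_1,\ldots,b_N)$ be a basis of Hermitian matrices that is orthonormal for the Killing form $\mathsf k(y,z) := \tr(\ad_y\ad_z)$.
In this basis, the operators $B_a := \ad_{b_a}$ are linearly independent Hermitian $N \times N$ matrices.
Part~1 produces one alternating group together with some extra variables.
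Parts~2 and~3 complete each extra variable to a group.

\textbf{Part 1:} One alternating group.

By linear independence, there are positions $(i_c,j_c)$, $c \in \{1:N\}$, with $\Delta := \det[(B_a)_{i_c j_c}]_{a,c} \neq 0$.
Take the matrix units $M_0 = E_{1 i_1}$, $M_c = E_{j_c i_{c+1}}$ for $0<c<N$, and $M_N = E_{j_N 1}$.
Summation over all permutations $\pi$ gives
\begin{equation} \label{eqn:capelli}
\sum_\pi \sgn(\pi)\, M_0 B_{\pi(1)} M_1 \cdots B_{\pi(N)} M_N = \Delta E_{11}.
\end{equation}
Since $\mathfrak s$ is simple, the $B_a$ have no common nontrivial invariant subspace.
By Burnside's theorem, words in the $B_a$ span all matrices.
The sum in \eqref{eqn:capelli} is linear in each $M_c$, so it remains nonzero for some choice of words in place of the $M_c$.
Replace the $l$ letters of these words by distinct variables.
This gives a multilinear polynomial $F(\xi; y_1,\ldots,y_l)$, alternating in $\xi = (\xi_1,\ldots,\xi_N)$, such that
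\begin{equation*}
F_{\mathbf a} := F\ev{b; b_{a_1},\ldots,b_{a_l}}
\end{equation*}
is nonzero for some $\mathbf a \in \{1:N\}^l$.
Let $\tilde F$ be $F$ with all monomials reversed.
Its value at the same arguments is the adjoint $F_{\mathbf a}^*$.

\textbf{Part 2:} Multiplication by the Killing form.

Let $G$ be multilinear and alternating in $\xi$.
For new variables $y,z$, with brackets denoting commutators, put
\begin{equation*}
G' := \sum_{a=1}^N G(\xi_1,\ldots,[y,[z,\xi_a]],\ldots,\xi_N;\ldots).
\end{equation*}
Then $G'$ is multilinear and alternating in every group in which $G$ is.
An alternating $N$-linear map on the $N$-dimensional space $\mathfrak s$ is the determinant times a constant.
Applying a linear map to each argument in turn and summing therefore multiplies it by the trace.
Hence $G'\ev{\cdot} = \mathsf k(y,z)\,G\ev{\cdot}$ on $\mathfrak s$.

\textbf{Part 3:} Completing the groups.

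Take groups $\xi,\xi',y^1,\ldots,y^l,z^1,\ldots,z^l$ of $N$ variables each.
Repeated use of Part~2 gives a multilinear polynomial, alternating in $\xi$ and in $\xi'$, whose value on $\mathfrak s$ is
\begin{equation*}
F\ev{\xi; y^1_1,\ldots,y^l_1}\,\tilde F\ev{\xi'; z^1_1,\ldots,z^l_1}
\prod_{j=1}^l \prod_{a=2}^N \mathsf k(y^j_a,z^j_a).
\end{equation*}
Let $P$ be its signed sum over the permutations of each of the groups $y^j$ and $z^j$.
Substitute $b$ for every group.
By orthonormality, a term survives only if $y^j$ and $z^j$ are permuted in the same way for each $j$.
The signs then cancel, and
\begin{equation*}
P\ev{b,\ldots,b} = ((N-1)!)^l \sum_{\mathbf a} F_{\mathbf a}F_{\mathbf a}^* \neq 0.
\end{equation*}
\end{proof}

On vector fields, groups of size $N$ use up all available derivatives.
This yields the following identity.

\begin{lem}[cf.\ \cite{Razmyslov1994}] \label{lem:mult}
There are a real polynomial $Q$ in noncommuting variables and an ordinary real polynomial $\Theta \not\equiv 0$ with $\Theta(0) = 0$ such that
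\begin{equation} \label{eqn:mult}
\big(Q\ev{X_1,\ldots,X_D}Y\big)(p) = \Theta(j^2_pX_1,\ldots,j^2_pX_D)\,Y(p)
\end{equation}
for all smooth vector fields $X_1,\ldots,X_D,Y$ near any $p \in \R^n$.
\end{lem}

\begin{proof}
A matrix factor is obtained first and then made scalar.

\textbf{Part 1:} A matrix factor.

Take $P$ from Lemma~\ref{lem:alt}.
Each bracket contributes one derivative.
Thus each component of $P\ev{X_1,\ldots,X_{kN}}Y$ is a linear combination, with constant coefficients, of products
\begin{equation} \label{eqn:count}
\partial^\beta Y^{j} \prod_{a=1}^{kN} \partial^{\alpha_a} X_a^{i_a},
\qquad \abs\beta + \sum_a \abs{\alpha_a} = kN.
\end{equation}
The coefficients are unique, because jets can be prescribed freely.
They are therefore antisymmetric in the labels $(i_a,\alpha_a)$ within each group, and they vanish unless these labels are distinct.

There are only $n$ labels of order zero and $n^2$ labels of order one.
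Hence $N = n + n^2 + n$ distinct labels have total order at least
\begin{equation*}
0\cdot n + 1\cdot n^2 + 2\cdot n = N,
\end{equation*}
and equality requires all orders to be at most two.
By \eqref{eqn:count}, equality holds in each of the $k$ groups, and $\beta = 0$.
Consequently,
\begin{equation*}
P\ev{X_1,\ldots,X_{kN}}Y = S(j^2X_1,\ldots,j^2X_{kN})\,Y
\end{equation*}
with a multilinear map $S$ into $\R^{n\times n}$.
The projective fields $e_i$, $x_je_i$, and $x_jx$ span a Lie algebra isomorphic to $\mathfrak{sl}_{n+1}(\R)$.
So $S \not\equiv 0$ by Lemma~\ref{lem:alt}.

\textbf{Part 2:} A scalar factor.

\underline{Case 2.1:} All values of $S$ are multiples of the identity.
Then $Q := P$ works.

\underline{Case 2.2:} Some value is not.
Linear coordinate changes preserve brackets, so the span of the values of $S$ is invariant under conjugation.
Under conjugation, $\R^{n\times n} = \R I \oplus \mathfrak{sl}_n(\R)$ has two nonisomorphic irreducible summands.
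Hence the span contains $\mathfrak{sl}_n(\R)$.
As $E_{ii} = E_{ij}E_{ji}$, every matrix is a polynomial without constant term in values of $S$.

By Formanek's theorem \cite{Formanek1972}, there is a noncommutative polynomial without constant term whose values on $\R^{n\times n}$ are multiples of the identity and are not all zero.
Choose arguments at which it is nonzero, and express them as polynomials in values of $S$.
Replace each of these values by a copy of $P$ in new variables.
The resulting polynomial $Q$ satisfies \eqref{eqn:mult}, since composing the operators of Part~1 multiplies their matrices pointwise.
\end{proof}

\subsection{Rank criterion for density}

In this subsection, $\Lie$ may be any Lie subalgebra of $\Vect(\Omega)$.
Define its set of multipliers as
\begin{equation} \label{eqn:multipliers}
\Alg := \{\phi \in C^\infty(\Omega) : \phi Y \in \Lie \text{ for all } Y \in \Lie\}.
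\end{equation}
This is an algebra that contains the constants.
The identity $(X\phi)Y = [X,\phi Y] - \phi[X,Y]$ shows that
\begin{equation} \label{eqn:invariant}
X \in \Lie,\ \phi \in \Alg \implies X\phi \in \Alg.
\end{equation}

\begin{lem} \label{lem:grad}
Under Assumption~\ref{asm:jet}, $\{\nabla\phi(p) : \phi \in \Alg\} = \R^n$ for every $p \in \Omega$.
\end{lem}

\begin{proof}
Shift $p$ to the origin.

\textbf{Part 1:} $\Lie$ attains all $3$-jets at $p$.

For $n = 1$ this is assumed, so let $n \geq 2$.
If the $2$-jets of $X,Y \in \Lie$ are homogeneous quadratic fields, then the $3$-jet of $[X,Y]$ is the bracket of these fields.
It suffices to show that such brackets span all $x^\beta e_i$ with $\abs\beta = 3$.
For $\abs\alpha = 2$ and $j \neq i$,
\begin{align*}
[x_i^2e_i,\, x^\alpha e_i] &= (\alpha_i - 2)\,x_ix^\alpha e_i, \\
[x^\alpha e_i,\, x_ix_je_i] &= x_jx^\alpha e_i \quad \text{if } \alpha_i = 0, \\
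[x_i^2e_j,\, x_ix_je_i] &= x_i^3e_i - 2x_i^2x_je_j.
\end{align*}
The first line gives $\beta_i \in \{1,2\}$ and the second gives $\beta_i = 0$.
The third gives $\beta_i = 3$, as its last term is covered by the first line.

\textbf{Part 2:} One nonzero gradient.

Choose compactly supported fields $X_1,\ldots,X_D$ on $\R^n$ for which the function $\Theta(j^2X_1,\ldots,j^2X_D)$ is not identically zero.
It has compact support, because $\Theta(0) = 0$.
Hence its gradient is nonzero at some point, which after a translation of the fields is $p$.
This gradient depends only on the $3$-jets of the $X_a$ at $p$.
By Part~1, the $X_a$ can be replaced by elements of $\Lie$ with the same $3$-jets.
Then $Q\ev{X_1,\ldots,X_D}$ maps $\Lie$ into itself.
By \eqref{eqn:mult}, it is multiplication by some $\phi \in \Alg$ with $\nabla\phi(p) \neq 0$.

\textbf{Part 3:} All gradients.

If $X \in \Lie$ and $X(p) = 0$, then $\nabla(X\phi)(p) = DX(p)^\top\nabla\phi(p)$.
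The matrix $DX(p)$ is arbitrary by Assumption~\ref{asm:jet}, so \eqref{eqn:invariant} gives the claim.
\end{proof}

\begin{thm} \label{thm:density}
Let $\Omega \subset \R^n$ be open.
A Lie subalgebra $\Lie \subset \Vect(\Omega)$ is dense in $\Vect(\Omega)$ if and only if it satisfies Assumptions~\ref{asm:jet} and~\ref{asm:sep}.
\end{thm}

\begin{proof}
\textbf{Part 1:} Necessity.

The maps $X \mapsto j^\nu_pX$ and $X \mapsto (X(p),X(q))$, $p \neq q$, are continuous linear surjections from $\Vect(\Omega)$ onto finite-dimensional spaces.
They remain surjective on any dense subspace.

\textbf{Part 2:} Sufficiency.

Let $p \neq q$.
After possibly exchanging the points, some $X \in \Lie$ satisfies $X(q) = 0 \neq X(p)$.
By Lemma~\ref{lem:grad}, there is $\phi \in \Alg$ with $(X\phi)(p) \neq 0$, whereas $(X\phi)(q) = 0$.
So $\Alg$ separates points by \eqref{eqn:invariant}.

Nachbin's theorem \cite{Nachbin1949} states that a subalgebra of $C^\infty(\Omega)$ is dense if it contains the constants, separates points, and has gradients that span $\R^n$ at each point.
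Hence $\Alg$ is dense.

Let $Z \in \Vect(\Omega)$ and let $\K \subset \Omega$ be compact.
The values of $\Lie$ span $\R^n$ at each point.
A partition of unity therefore gives a finite sum $Z = \sum_j \psi_jX_j$ near $\K$, with $X_j \in \Lie$ and $\psi_j \in C^\infty(\Omega)$.
Approximate each $\psi_j$ by $\phi_j \in \Alg$.
Then $\sum_j \phi_jX_j \in \Lie$ approximates $Z$ on $\K$ with any prescribed number of derivatives.
\end{proof}

\begin{rem}
The order $\nu$ cannot be lowered.
The affine fields satisfy Assumption~\ref{asm:sep} and attain all $1$-jets.
For $n = 1$, the Lie algebra spanned by $1,x,x^2$ even attains all $2$-jets.
\end{rem}

\begin{rem}
On a ball $\ball_R \subset \Omega$, the two assumptions are witnessed by finitely many brackets.
Indeed, Theorem~\ref{thm:density} gives elements of $\Lie$ that are $C^\nu$-close on $\ball_R$ to the monomial fields of degree at most $\nu$.
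Their jets have full rank on $\ball_R$.
For each $p \in \ball_R$, some combination of them vanishes at $p$ and has a Jacobian close to $I$, so it has no other zero in the ball.
Both properties persist under perturbations of $g$ that are small in $C^k$ for some finite $k$.
\end{rem}

\subsection{Genericity of the rank conditions}

The next theorem specifies the meaning of ``almost every''.
Its proof adapts the usual transversality argument for bracket-generating pairs \cite{Lobry1972}, \cite{Agrachev2020}.

\begin{thm} \label{thm:generic}
For each $n$ there is an integer $d_0$ with the following property.
Let $g_1,g_2 \in \Vect(\R^n)$, let $\chi$ be a positive smooth function, and let $d \geq d_0$.
For Lebesgue-almost every pair $(q_1,q_2)$ of polynomial vector fields of degree at most $d$, the Lie algebra generated by $\tilde g_i := g_i + \chi q_i$, $i = 1,2$, satisfies Assumptions~\ref{asm:jet} and~\ref{asm:sep} on $\R^n$.
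\end{thm}

\begin{proof}
Let $\ell \geq 2n$ be the dimension of the space of $\nu$-jets.
Put $L := \ell + 2n$, $k := (\nu+1)L$, and $d_0 := 2k+1$.
By Hermite interpolation, $\chi q_i$ can have arbitrary $k$-jets at any two distinct points.

Let $\theta$ collect the coefficients of $q_1$ and $q_2$.
A submanifold of codimension greater than $n$ in the variables $(\theta,p)$ has smaller dimension than the space of $\theta$.
It therefore projects to a null set of $\theta$.
The same holds for codimension greater than $2n$ in the variables $(\theta,p,p')$.

\textbf{Part 1:} Common zeros.

The equations $\tilde g_1(p) = \tilde g_2(p) = 0$ define a submanifold of codimension $2n$.
So for almost every $\theta$ there is no common zero.
In that case, for any two points there is $c \in \{0,1,2\}$ such that $X := \tilde g_1 + c\tilde g_2$ vanishes at neither.
Fix $c$ and put $Y := \tilde g_2$.
By changing $\theta$, the field $Y$ can be varied while $X$ stays fixed.

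\textbf{Part 2:} Assumption~\ref{asm:jet}.

On the open set where $X(p) \neq 0$, map $(\theta,p)$ to the $\ell \times L$ matrix with columns
\begin{equation*}
j^\nu_p\big(\ad_X^{(\nu+1)i}Y\big), \quad i = 0,\ldots,L-1.
\end{equation*}
In local coordinates with $X = e_1$, the entries are the components of $\partial^\alpha\partial_1^{(\nu+1)i}Y(p)$ for $\abs\alpha \leq \nu$.
These are distinct derivatives of order at most $k$, so varying $Y$ shows that the map is a submersion.
The matrices of rank less than $\ell$ form a finite union of submanifolds of codimension at least $L - \ell + 1 > 2n$.
Their preimage projects to a null set.

\textbf{Part 3:} Assumption~\ref{asm:sep}.

Where $p \neq p'$ and $X$ vanishes at neither point, use the $2n \times L$ matrix with columns $(\ad_X^iY(p),\ad_X^iY(p'))$.
This map is a submersion for the same reason, and rank deficiency has codimension at least $L - 2n + 1 > 2n$.
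So for almost every $\theta$ the rank is $2n$ at all such pairs, which gives a field vanishing at $p$ but not at $p'$.
Taking the union of the null sets over $c$ completes the proof.
\end{proof}

The choice $g_i = 0$, $\chi = 1$ covers almost all polynomial input fields of sufficiently high degree.
The choice $\chi = e^{-\norm{x}^2}$ keeps bounded input fields bounded.

\section{Computation of a common stabilizing input} \label{sec:input}

From now on, $\Lie$ is again generated by the input fields of \eqref{eqn:system}.
An input is called \emph{elementary} if it is piecewise constant and at most one component is nonzero at each time.
It is first shown that such inputs reproduce any flow for all initial states at once.

\begin{thm} \label{thm:track}
Let Assumptions~\ref{asm:jet} and~\ref{asm:sep} hold on $\Omega$.
Let $Z$ be a locally Lipschitz vector field on $\Omega$ whose flow exists in $\Omega$ on $[0,T] \times \K$, where $\K$ is compact.
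For each $\eta > 0$ there is an elementary input, with no prescribed bound, such that the solutions of \eqref{eqn:system} satisfy
\begin{equation} \label{eqn:track}
\norm{x(t) - e^{tZ}(x_0)} \leq \eta \quad \text{for all } t \in [0,T],\ x_0 \in \K.
\end{equation}
\end{thm}

\begin{proof}
The first two parts treat $f = 0$, and the third adds the drift.
For $f = 0$, let $\mathcal T$ be the set of locally Lipschitz fields $Z$ for which the claim holds for all $\K$, $T$, and $\eta$.
It contains $\pm g_i$.
It is closed under nonnegative multiples, since the same paths can be traversed at any speed by rescaling the input.

\textbf{Part 1:} Splitting.

Let $\Psi_h$ be a composition of the flows of a fixed finite list of fields in $\mathcal T$, with nonnegative times that tend to zero with $h$.
Suppose that, locally uniformly,
\begin{equation} \label{eqn:consistent}
\Psi_h(x) = x + hZ(x) + o(h).
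\end{equation}
Then $Z \in \mathcal T$.
To see this, fix a compact neighborhood in $\Omega$ of the $Z$-trajectories from $\K$, and let $L_Z$ be a Lipschitz constant of $Z$ on it.
Let $T/h$ be an integer.
While the iterates stay in this neighborhood, the errors $d_j := \norm{\Psi_h^j(x_0) - e^{jhZ}(x_0)}$ obey
\begin{equation*}
d_{j+1} \leq (1 + L_Zh)d_j + o(h).
\end{equation*}
So $d_j \to 0$ as $h \to 0$, uniformly for $jh \leq T$ and $x_0 \in \K$.
The displacement during one step also tends to zero.

Fix a small $h$.
Only finitely many flows occur, and each is uniformly continuous near the compact set to which it is applied.
They can thus be replaced by elementary inputs with an arbitrarily small total error along the path.
Rescaling each step to duration $h$ gives \eqref{eqn:track}.

\textbf{Part 2:} All fields belong to $\mathcal T$.

For smooth $X$ and $Y$, the compositions
\begin{equation*}
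e^{hY} \circ e^{hX}, \qquad
e^{-\sqrt hY} \circ e^{-\sqrt hX} \circ e^{\sqrt hY} \circ e^{\sqrt hX}
\end{equation*}
satisfy \eqref{eqn:consistent} for $X + Y$ and $[X,Y]$, respectively.
Hence the smooth fields $X$ with $\pm X \in \mathcal T$ form a Lie algebra, and $\Lie \subset \mathcal T$.
By Theorem~\ref{thm:density}, every locally Lipschitz $Z$ is a locally uniform limit of elements of $\Lie$.
Their flows converge to that of $Z$ by Gr\"onwall's inequality with the constant $L_Z$.
Thus $Z \in \mathcal T$.

\textbf{Part 3:} Nonzero drift.

Let $v$ be an elementary input on $[0,1]$ for which the driftless solutions from a compact set exist.
Under $u(t) = v(t/\sigma)/\sigma$, the function $z(\tau) := x(\sigma\tau)$ solves
\begin{equation} \label{eqn:fast}
\frac{\mathrm dz}{\mathrm d\tau} = \sigma f(z) + g(z)v(\tau).
\end{equation}
Let $\bar F$ bound $\norm f$ on a compact neighborhood of the driftless solutions.
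By Gr\"onwall's inequality, $z$ differs from the driftless solution by at most $C\sigma\bar F$ once $\sigma\bar F$ is small, where $C$ does not depend on $f$.

Now $\Psi_h := e^{h(Z-f)} \circ e^{hf}$ satisfies \eqref{eqn:consistent}.
In each step, apply $u = 0$ for the time $h - \sigma$.
Then apply a driftless input for $e^{h(Z-f)}$ from Part~2, compressed to duration $\sigma$.
The argument of Part~1 gives \eqref{eqn:track} if first $h$, then the driftless errors, and finally $\sigma$ are chosen small.
\end{proof}

With $Z = f + g\kappa$, the closed loop under any continuously differentiable feedback $\kappa$, such as the one assumed in \cite{Schmidt2025}, is reproduced on $[0,T] \times \K$ by a function of time alone.
Stabilization follows from the choice $Z(x) = -x$ and needs no CLF.

\begin{thm} \label{thm:stab}
Let $0 < r \leq R$, and let Assumptions~\ref{asm:jet} and~\ref{asm:sep} hold on an open set $\Omega \supset \ball_R$.
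\begin{enumerate}
\item[(i)] For each $\lambda > 0$ there is a periodic elementary input such that all solutions of \eqref{eqn:system} with $x_0 \in \ball_R$ satisfy
\begin{equation} \label{eqn:stab}
\norm{x(t)} \leq e^{-\lambda t}\norm{x_0} + r \quad \text{for all } t \geq 0.
\end{equation}
This input need not lie in a prescribed box.
It depends on $f$ only through a bound for $\norm f$ on $\ball_{R+r}$.
\item[(ii)] If $f = 0$, then for every box $\U$ there is such an input with values in $\U$, for some $\lambda > 0$.
\item[(iii)] If $f = 0$, $\Omega = \R^n$, and each $g_i$ is complete, then one input with values in $\U$ yields $x(t) \to 0$ for all $x_0 \in \R^n$, uniformly on bounded sets.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part 1:} Statements (i) and (ii).

Put $\eta := r/3$.
Apply Theorem~\ref{thm:track} to the driftless system with $Z(x) = -x$, $\K = \ball_R$, $T = 1$, and tolerance $\eta/2$.
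Extend the resulting input $v$ with period one, and put $u(t) := v(t/\sigma)/\sigma$.
By \eqref{eqn:fast}, for all sufficiently small $\sigma$ and all $x_0 \in \ball_R$,
\begin{equation} \label{eqn:period}
\norm{x(t) - e^{-t/\sigma}x_0} \leq \eta, \quad t \in [0,\sigma].
\end{equation}
The choice of $\sigma$ uses only a bound for $\norm f$ on $\ball_{R+r}$.
Since $R/e + \eta \leq R$, one period maps $\ball_R$ into itself.
Iterating \eqref{eqn:period} gives
\begin{equation*}
\norm{x(t)} \leq e^{-t/\sigma}\norm{x_0} + \eta + \frac{\eta}{1 - e^{-1}} \leq e^{-t/\sigma}\norm{x_0} + r.
\end{equation*}
Taking $\sigma \leq 1/\lambda$ proves (i).
If $f = 0$, then \eqref{eqn:period} holds for every $\sigma > 0$, and a large $\sigma$ places $u$ in $\U$.

\textbf{Part 2:} Statement (iii).

All solutions exist globally under elementary inputs, since the $g_i$ are complete.
The input is built in stages $k = 1,2,\ldots$.
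The image of $\ball_k$ under the earlier stages lies in some $\ball_{R_k}$ with $R_k \geq 1$.
In stage $k$, apply (ii) with the radii $R_k$ and $2^{-k}$.
Continue for at least one time unit, and until $e^{-\lambda t}R_k \leq 2^{-k}$.
For $k \geq \norm{x_0}$, the state then has norm at most $2^{1-k}$ at the end of stage $k$.
By \eqref{eqn:stab}, its norm is at most $2^{2-k}$ throughout stage $k+1$.
\end{proof}

Applying \eqref{eqn:stab} with $r/2$ shows that a common input stabilizes $\ball_R$ into $\ball_r$.
By Theorem~\ref{thm:generic}, this holds for every smooth drift and almost every choice of $m \geq 2$ input fields, provided that the input bounds are large enough.
For analytic driftless systems, there is also a converse.

\begin{thm} \label{thm:two}
Let $f = 0$, let $g$ be real analytic, and let Assumption~\ref{asm:jet} hold on $\R^n$.
The following are equivalent.
\begin{enumerate}
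\item[(a)] For all $0 < r \leq R$, a common input with values in $\U$ stabilizes $\ball_R$ into $\ball_r$.
\item[(b)] For any two initial states and any $r > 0$, one input brings both into $\ball_r$ at the same time.
\item[(c)] Assumption~\ref{asm:sep} holds on $\R^n$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:stab} shows that (c) implies (a), and (a) clearly implies (b).
Assume (b).
Write $p \sim q$ if $\phi(p) = \phi(q)$ for all multipliers $\phi \in \Alg$.
Each multiplier is analytic, since near any point some $X \in \Lie$ does not vanish, and both $X$ and $\phi X$ are analytic.

Let $p \sim q$ and $X \in \Lie$.
By \eqref{eqn:invariant}, all derivatives at $t = 0$ of the analytic function
\begin{equation*}
t \mapsto \phi(e^{tX}(p)) - \phi(e^{tX}(q))
\end{equation*}
vanish.
Hence $\sim$ is preserved by piecewise constant inputs as long as both solutions exist.
The relation is closed, and solutions depend continuously on the input in $L^1$.
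So it is preserved by all inputs.

By Lemma~\ref{lem:grad}, there are $n$ multipliers that form coordinates near the origin.
Thus, on a small ball $\ball_r$, equivalent points are equal.
By (b), the solutions from $p$ and $q$ then meet under some input, and uniqueness gives $p = q$.

For $p \neq q$, there is therefore $\phi \in \Alg$ with $\phi(p) \neq \phi(q)$.
Choose $X \in \Lie$ with $X(p) \neq 0$.
The field $(\phi - \phi(q))X \in \Lie$ vanishes at $q$ but not at $p$.
\end{proof}

\begin{rem}
Assumption~\ref{asm:jet} cannot be omitted from Theorems~\ref{thm:stab} and~\ref{thm:two}.
The planar fields $e_1$, $x_1e_2$, $x_2e_1$ generate all divergence-free affine fields and satisfy Assumption~\ref{asm:sep}.
Their flows preserve area, so no common input maps a ball into a smaller one.
\end{rem}

The construction is collected in Algorithm~\ref{alg}.
Its search terminates by Theorem~\ref{thm:density}, but no bound on the bracket length is claimed.

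\begin{algorithm}
\caption{Stabilization without measurements}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Input fields with Assumptions~\ref{asm:jet} and~\ref{asm:sep} on $\Omega \supset \ball_R$, radius $r$, bound on the drift
\STATE Choose $R' > R$ with $\ball_{R'} \subset \Omega$
\STATE List brackets by increasing length until a linear combination is within $\min\{r, R'-R\}/12$ of $-x$ on $\ball_{R'}$
\STATE Convert it by splitting into an input $v$ on $[0,1]$ that tracks $e^{-t}x_0$ within $r/6$ on $\ball_R$ without drift
\STATE Choose $\sigma$ such that \eqref{eqn:period} holds
\STATE Apply $u(t) = v(t/\sigma)/\sigma$ periodically
\end{algorithmic}
\end{algorithm}

\section{Computation of required input bounds} \label{sec:bound}

With drift, the common input grows as the target ball shrinks.
The next theorem shows that this is unavoidable at an exponentially unstable equilibrium with independent input fields, and that polynomial growth suffices.

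\begin{thm} \label{thm:price}
Let $f(0) = 0$, $A := Df(0)$, and $R > 0$.
\begin{enumerate}
\item[(i)] Let $A$ have an eigenvalue with positive real part, and let $g(0)$ have rank $m$.
There are $c,r_0 > 0$ such that the following holds for $r \leq r_0$.
If a controller with accuracy $\eps \geq r$ and $\norm u \leq \bar u$ stabilizes $\ball_R$ into $\ball_r$, then $\bar u \geq c/r$.
If the $g_i$ commute, no such controller exists for any $\bar u$.
\item[(ii)] Let Assumptions~\ref{asm:jet} and~\ref{asm:sep} hold on an open set containing $\ball_R$.
Let $s \geq 1$ be such that some linear combination $Z$ of brackets of length at most $s$ satisfies $Z(0) = 0$ and makes $A + DZ(0)$ Hurwitz.
Such an $s$ exists by Assumption~\ref{asm:jet}.
There is $C$ such that, for every $r \in (0,1]$, a common input with $\norm u \leq Cr^{1-s}$ stabilizes $\ball_R$ into $\ball_r$.
\end{enumerate}
\end{thm}

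\begin{proof}
The first two parts prove (i), and the third proves (ii).

\textbf{Part 1:} An open set of states receives the same input.

Start at $x_0 = 0$.
Supply exact readings before $t^\star$, and the reading $0$ from $t^\star$ on.
The latter is admissible, since the state then lies in $\ball_r \subset \ball_\eps$.
Let $u$ be the resulting input and $x$ the solution.

For initial states close to $0$, the solution under $u$ stays within $\eps$ of $x$ on $[0,t^\star]$.
By induction over the measurement times, the same readings are admissible for these states too, so they receive the same input.
Consequently, every solution $x'$ under $u$ with $x'(t^\star)$ close to $x(t^\star)$ stays in $\ball_r$ for $t \geq t^\star$.

\textbf{Part 2:} Two of these solutions separate.

Put $\rho := r(1 + \bar u)$ and $G_i := Dg_i(0)$.
If $\rho > 1$, the bound on $\bar u$ holds for $c, r_0 \leq 1/2$, so let $\rho \leq 1$.
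All constants below depend only on $f$ and $g$.
For $t \geq t^\star$, the difference $\delta := x' - x$ satisfies
\begin{equation*}
\dot\delta = \Big(A + \sum_i u_iG_i + O(\rho)\Big)\delta.
\end{equation*}
Let $g^+$ be a left inverse of $g(0)$, so that $g^+\dot x = u + O(\rho)$.
The matrix $W(t) := \sum_i (g^+x(t))_i\,G_i$ then obeys
\begin{equation*}
W = O(r), \qquad \dot W = \sum_i u_iG_i + O(\rho).
\end{equation*}
For small $r_0$, the matrix $I - W$ is invertible, and $z := (I - W)\delta$ satisfies
\begin{equation} \label{eqn:perturbed}
\dot z = (A + O(\rho))z.
\end{equation}

Choose $\gamma > 0$ such that $A_\gamma := A - \gamma I$ has an eigenvalue with positive real part and none on the imaginary axis.
Lyapunov equations on its stable and unstable subspaces give a symmetric $H$ with a positive eigenvalue such that $A_\gamma^\top H + HA_\gamma$ is positive definite.
Hence there is $c \in (0,1/2]$ such that $\rho \leq 2c$ implies
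\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\,z^\top Hz \geq 2\gamma\,z^\top Hz.
\end{equation*}
By Part~1, $z(t^\star)$ can be any small vector.
Choosing it with $z^\top Hz > 0$ makes $z$ unbounded, which contradicts $\norm\delta \leq 2r$.
So $r(1 + \bar u) > 2c$, and $\bar u \geq c/r$ follows if $r_0 \leq c$.

If the $g_i$ commute, they are constant in suitable coordinates near the origin.
The input then cancels from the difference of two solutions.
Thus \eqref{eqn:perturbed} holds with a matrix similar to $A$ and with $r$ in place of $\rho$, for every $\bar u$.
The same contradiction results for small $r_0$.

\textbf{Part 3:} The upper bound.

If $X$ is a bracket of length $l$, then the corresponding iterated commutator of time-$t$ flows equals $x + t^lX(x) + O(t^{l+1})$, locally uniformly \cite{Mauhart1992}.
Reversing one field changes the sign of $X$.
Use this for each term $aX$ of $Z$ with $t = (\abs a h)^{1/l}$, concatenate, and traverse the result in time $h$ with constant input norm.
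This gives an input with $\norm u = O(h^{1/s-1})$, whose driftless endpoint map is $x + hZ(x) + O(h^{1+1/s})$.

With drift, the solution stays within $O(h^{1/s})$ of its initial state $x$.
Its difference $\zeta$ from the driftless solution obeys
\begin{equation*}
\dot\zeta = f(x) + O(h^{1/s}) + O(\norm u\norm\zeta).
\end{equation*}
So $\zeta = O(h)$ on $[0,h]$, and $\zeta(h) = hf(x) + O(h^{1+1/s})$.
The endpoint map is therefore $x + h(f+Z)(x) + O(h^{1+1/s})$.

As $A + DZ(0)$ is Hurwitz, there are a quadratic norm $\norm\cdot_*$ and constants $\gamma_1,C_1,\rho_1 > 0$ such that
\begin{equation*}
\norm{x(h)}_* \leq (1 - \gamma_1h)\norm{x(0)}_* + C_1h^{1+1/s}
\end{equation*}
for small $h$ and $\norm{x(0)}_* \leq \rho_1$.
For small $h$, one period maps this ellipsoid into itself.
Periodic repetition brings it, after a common time, permanently into a ball of radius $O(h^{1/s})$.
Take $h = (c_1r)^s$ with a small constant $c_1$.
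Before this input, apply one from Theorem~\ref{thm:stab} that brings $\ball_R$ into the ellipsoid.
That initial input does not depend on $r$.
\end{proof}

\begin{rem}
The two bounds have the same order when $s = 2$.
This value occurs for $g_1 = e_1$, $g_2 = e_2 - (x_1^2/2,\ x_1x_2)^\top$, where $[g_1,g_2] = -x$.
It persists under small perturbations, since a small combination of $g_1$ and $g_2$ restores $Z(0) = 0$.
Almost all such perturbations satisfy both assumptions by Theorem~\ref{thm:generic}.
So the order $1/r$ in (i) cannot be improved in general.
\end{rem}

\section{Case study} \label{sec:case}

The first example checks the rank conditions by hand.
The second applies them to a plant from \cite{Schmidt2025}.

\subsection{First example without drift}

Let $y := (\tanh x_2,\ldots,\tanh x_n)$.
Let $Y_1 = e_1, Y_2,\ldots,Y_J$ list the fields $y^\alpha e_i$ with $\abs\alpha \leq 2$ and $i \in \{1:n\}$.
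For $b \in \R^n$ and $\mu \neq 0$, consider $g_1 = e_1$ and
\begin{equation} \label{eqn:example}
g_2 = b + \mu\sum_{j=1}^J \big(\sin(jx_1) + \sin(\sqrt2\,jx_1)\big)Y_j.
\end{equation}
Here $\ad_{g_1} = \partial_1$, and $\partial_1^2$ has the distinct eigenvalues $0$, $-j^2$, $-2j^2$ on the summands.
Hence $\Lie$ contains $\sin(\omega x_1)Y_j$ and $\cos(\omega x_1)Y_j$ for $\omega \in \{j,\sqrt2\,j\}$.
For each $j$, these four scalar factors form a fundamental system of a linear differential equation of order four, so they attain all $3$-jets in $x_1$.
Since $(x_1,y)$ are coordinates, Assumption~\ref{asm:jet} follows.

Let $p \neq q$.
If $p_1 \neq q_1$, then for at least one $\omega \in \{1,\sqrt2\}$ the field $\sin(\omega(x_1-p_1))e_1$ vanishes at $p$ but not at $q$.
Otherwise, $p_i \neq q_i$ for some $i \geq 2$.
With $Y_j = y_ie_1$, the field
\begin{equation*}
\cos(j(x_1-p_1))Y_j - \tanh(p_i)\cos(x_1-p_1)Y_1
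\end{equation*}
has the same property.
So Assumption~\ref{asm:sep} holds.

Both input fields are bounded and hence complete.
By Theorem~\ref{thm:stab}(iii), for $f = 0$ and every dimension $n$, one arbitrarily small two-channel input drives every initial state to the origin.

If the frequencies $\sqrt2\,j$ are replaced by $J + j$, then Assumption~\ref{asm:jet} still holds but Assumption~\ref{asm:sep} fails.
Two states that differ by $2\pi e_1$ keep this difference under every input, in agreement with Theorem~\ref{thm:two}.

\subsection{Second example with unstable drift}

The three-state example in \cite[Sec.~V-B]{Schmidt2025} has a polynomial drift, the input fields $g_1 = e_1$ and $g_2 = e_3$, and the Jacobian
\begin{equation*}
A = \begin{pmatrix}
0 & -5/4 & -1/2 \\
9/10 & 7/10 & 9/10 \\
-1/2 & -11/8 & -1/4
\end{pmatrix}.
\end{equation*}
Its trace is $9/20$, so some eigenvalue has positive real part.
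The input fields commute.
By Theorem~\ref{thm:price}(i), every controller needs $\eps < r$ for small $r$, however large its inputs are.

Now replace $g_2$ by \eqref{eqn:example} with $b = e_3$ and an arbitrarily small $\mu \neq 0$.
By Theorem~\ref{thm:stab}, every starting ball can then be stabilized into every target ball without a sensor, if the input bounds are large enough.
By Theorem~\ref{thm:price}, the least sufficient input bound lies between $c/r$ and $Cr^{1-s}$ for small $r$.
In particular, under the original box constraints, $\eps < r$ is still necessary for small $r$.

\section{Conclusion} \label{sec:concl}

Two pointwise rank conditions were shown to characterize the dense Lie algebras of smooth vector fields, and almost every pair of input fields satisfies them.
For such plants, one open-loop input practically stabilizes a whole starting ball, provided that there is no drift or the input bounds are large enough.
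Any limit on their measurement error is thus caused by the drift together with the input constraints.
For independent commuting input fields at an exponentially unstable equilibrium, such a limit remains for all input bounds.

The construction relies on an accurate model of the input fields, and the constants that describe its switching frequency and its dependence on the starting ball were not estimated.
The exact exponent of the required input bound is open when brackets of length two do not suffice.
It would also be useful to have analogous rank criteria for density among divergence-free or Hamiltonian fields, where multiplication by nonconstant functions is not available.

\end{document}
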